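# Types of high critical points of isotropic Gaussian random fields at prescribed locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We condition a non-degenerate $C^2$ isotropic Gaussian random field on $\mathbb R^N$, $N\ge2$, to have critical points above a threshold $u$ at $n$ prescribed locations, and let $u\to\infty$. For $n=2$, Marriott, Qi and Shen showed, under a sign condition on the covariance, that only the indices $N$ and $N-1$ survive. We study how far this extends. For two points it holds at all distances without the sign condition, and a fixed pair becomes two local maxima for every field if and only if $N\ge5$. For three points it fails in every dimension. More precisely, the least $n$ for which some field and some locations force a given index $k\le N-2$ at one of the points is $\max\{3,1+\min(k,N-k)\}$. Finally, we consider sufficiently close collinear points and smooth fields with a spectral density. Only the indices $N$ and $N-1$ survive if $n\le3$, or if $n\le5$ and $N\ge8$. In all other cases there is a field for which only the indices $0$ and $1$ survive.

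## 1 Introduction

Let $X$ be an isotropic Gaussian random field on $\mathbb R^N$. The index of a critical point is the number of negative eigenvalues of its Hessian, so local maxima have index $N$ and local minima have index $0$. A single critical point above a high threshold $u$ is very likely to be a local maximum. Other high critical points can change this, which raises the following question:

*How many critical points above $u$ must be prescribed before one of them is forced to have a given index?*

The question concerns the multi-point Kac–Rice densities, split by index. These describe the interactions that are lost in the Poisson limit for high maxima [6]. By Morse theory, they also carry information about the topology of excursion sets [3].

The shape of a field near one high maximum is classical [9]. Pairs of critical points at a vanishing distance, with no threshold, were studied by index in [4, 5]. The closest work to ours is that of Marriott, Qi and Shen [10]. Write the covariance as $\rho(\|t\|^2)$. Their Theorem 5.2 says that, given a critical point above $u$ at the origin, a second one within distance $\delta$ has index at least $N-1$ with probability tending to one. Besides regularity and a perturbation condition, it assumes
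$$\rho'(x)<0,\qquad \rho'(x)^2+2x\rho'(x)\rho''(x)+4x^2\rho''(x)^2<\rho'(0)^2\qquad(0<x\le\delta^2).\tag{1}$$
We know of no later improvement of this theorem, and of no version for three or more points.

We show that (1) is unnecessary, whereas the restriction to two points is essential. There is a sum of two Gaussian kernels, satisfying (1) for every $\delta$, for which one of three prescribed high critical points is a local minimum with probability tending to one. All our statements concern prescribed locations. We make no claim about which configurations are the most frequent.

The paper is organized as follows. Section 2 fixes the setting, and Section 3 reduces the problem to the Hessian of a deterministic function. Section 4 treats two points and finds a transition between dimensions 4 and 5. Section 5 answers the question above for every dimension and every index. Section 6 treats collinear points that merge while the field stays fixed, and finds a second transition between dimensions 7 and 8. The Bessel function estimates are in Appendix A.

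## 2 Basic Settings and Notations

Throughout, $N\ge2$. A *field* is a centered, stationary, isotropic Gaussian random field $X$ on $\mathbb R^N$ with $C^2$ paths. Its covariance is $R(t)=\varphi(\|t\|)$. We do not normalize $R(0)$, since doing so only rescales $u$. We write $e_1,\dots,e_N$ for the standard basis and $I$ for the identity matrix. For a symmetric matrix $M$, $\operatorname{ind}M$ is its index and $M|_V$ is its restriction, as a quadratic form, to a subspace $V$.

**Definition 2.1.** Let $T=(t_1,\dots,t_n)$ consist of distinct points, and put $H_j=\nabla^2X(t_j)$. We call $(X,T)$ **admissible** if, for each $i$, the upper triangle of $H_i$ and $(X(t_j),\nabla X(t_j))_{j\le n}$ together form a non-degenerate Gaussian vector.

For $n=2$ this is part of the assumptions of [10]. If $X$ has a spectral density, then every $T$ is admissible, because a non-zero exponential polynomial vanishes only on a null set.

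Let $Q_u$ be the law of $(X(t_j),H_j)_{j\le n}$ conditional on $\nabla X(t_j)=0$ and $X(t_j)>u$ for all $j$. Fix $\mathcal I\subset\{1,\dots,n\}$ and define
$$P_u(E)=\frac{\int_EW\,dQ_u}{\int W\,dQ_u},\qquad W=\prod_{j\in\mathcal I}|\det H_j|.$$
The choice $\mathcal I=\{1,\dots,n\}$ gives the Palm distribution associated with the Kac–Rice formula. The choice $T=(t,0)$, $\mathcal I=\{1\}$ gives $P_u(\operatorname{ind}H_1=k)=f_{u,k}(t)/\sum_if_{u,i}(t)$ in the notation of [10]. Our results hold for every $\mathcal I$.

**Definition 2.2.** An admissible $(X,T)$ **forces** the index $k$ if $P_u(\operatorname{ind}H_1=k)\to1$ as $u\to\infty$. Let $n(N,k)$ be the least number of points in an admissible $(X,T)$ on $\mathbb R^N$ that forces $k$.

Put $G(t)=\exp(-\|t\|^2/2)$. A **Gaussian mixture** is a covariance of the form $\sum_iw_iG(t/\ell_i)$, with finitely many terms and $w_i,\ell_i>0$.

**Remark 2.3.** A Gaussian mixture is real analytic and has a spectral density. It also satisfies (1) for every $\delta$. For one term this is Example 5.1 of [10]. It passes to sums by the triangle inequality, since $(p^2+2pq+4q^2)^{1/2}$ is a norm on $\mathbb R^2$. Thus [10, Theorem 5.2] applies to these fields at all distances.

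We will use the following result.

**Lemma 2.4.** (Theorem 8, [7]) *For each $m\ge1$ there is a constant $\gamma_m$ with the following property. If $\mu$ is a log-concave probability measure on a Euclidean space, and $F$ is a polynomial of degree at most $m$ with $\|F\|_{L^2(\mu)}>0$, then*
$$\mu\big(|F|\le\varepsilon\|F\|_{L^2(\mu)}\big)\le\gamma_m\varepsilon^{1/m}\qquad(\varepsilon>0).$$

## 3 Covariance Structure

### 3.1 General Configurations

Let $(X,T)$ be admissible, and let $\mathcal H$ be the reproducing kernel Hilbert space of $R$. Let $h_T$ be the unique element of least norm with $\nabla h(t_j)=0$ and $h(t_j)\ge1$ for all $j$. Put
$$M_j=\nabla^2h_T(t_j).$$
That such a minimizer gives the likely shape of a high excursion is a known principle; see [2, Theorem 2.7] and, for two critical points, [10, Section 5].

By the Kuhn–Tucker conditions, $h=h_T$ if and only if
$$h(t)=\sum_{j=1}^n\big(\alpha_jR(t-t_j)-\beta_j\cdot\nabla R(t-t_j)\big)\tag{2}$$
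for some $\alpha_j\in\mathbb R$ and $\beta_j\in\mathbb R^N$, and for all $j$,
$$\nabla h(t_j)=0,\qquad h(t_j)\ge1,\qquad\alpha_j\ge0,\qquad\alpha_j(h(t_j)-1)=0.\tag{3}$$
By admissibility, the coefficients in (2) are determined by $h$. Any function of the form (2) whose gradient vanishes on $T$ satisfies
$$\|h\|_{\mathcal H}^2=\sum_j\alpha_jh(t_j).\tag{4}$$

**Lemma 3.1.** *There are constants $K_1,K_2>0$, depending on $X$ and $n$ but not on the admissible $T$ or on $u>0$, such that:*

*(i) $K_2Q_u(E)^{nN+1}\le P_u(E)\le K_1Q_u(E)^{1/2}$ for every event $E$;*

*(ii) $P_u(\max_j\|H_j-uM_j\|>s)\le K_1\exp(-K_2s^2)$ for all $s>0$.*

*In addition:*

*(iii) if $M_1|_V=0$ and $O$ is a non-empty open set of quadratic forms on $V$, then $\inf_{u>0}P_u(H_1|_V\in O)>0$.*

*Proof.* Consider the span in $\mathcal H$ of the representers of the values, gradients and Hessians on $T$. Let $\mathcal F$ be its subspace of functions whose gradient vanishes on $T$, and let $\mathcal C=\{h\in\mathcal F:h(t_j)\ge1\text{ for all }j\}$. Then $Q_u$ is the law of the values and Hessians of a standard Gaussian vector $Y$ in $\mathcal F$ conditioned on $Y\in u\mathcal C$. This conditional law is log-concave, and $uh_T$ is the point of $u\mathcal C$ nearest to the origin.

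For (i), admissibility shows that $W=|F(Y)|$ for a non-zero polynomial $F$ of degree at most $m=nN$. Lemma 2.4 with $\varepsilon=(Q_u(E)/2\gamma_m)^m$ gives
$$\int_EW\,dQ_u\ge\tfrac12Q_u(E)\,\varepsilon\,\|W\|_2.$$
This proves the lower bound. With $E$ the whole space, it also bounds $\|W\|_2/\|W\|_1$. The upper bound then follows from the Cauchy–Schwarz inequality.

For (ii), the density of $Z=Y-uh_T$ is proportional to
$$\exp(-\|z\|^2/2)\cdot\exp(-u\langle h_T,z\rangle)\mathbf 1\{uh_T+z\in u\mathcal C\}.$$
The set $\mathcal C$ is convex, and $\langle h_T,z\rangle\ge0$ wherever the indicator is non-zero. So the factor after the dot is non-increasing along each ray from the origin. Hence $\|Z\|$ is stochastically smaller than the norm of a standard Gaussian vector in $\mathcal F$. Both $\dim\mathcal F$ and the norms of the second derivative functionals are bounded independently of $T$. This proves (ii) for $Q_u$, and (i) transfers it to $P_u$.

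For (iii), write $H_1=L+\Xi$, where $L$ is the regression of $H_1$ on the values and gradients on $T$. Under $Q_u$, the residual $\Xi$ is independent of $L$ and has a fixed non-degenerate Gaussian law. By (ii), the laws of $L|_V$ are tight. The probability that $\Xi|_V+L|_V\in O$, given $L$, is a positive continuous function of $L|_V$. Thus $\inf_uQ_u(H_1|_V\in O)>0$, and (i) finishes the proof. ∎

In particular, if $M_1$ is non-singular, then $(X,T)$ forces $\operatorname{ind}M_1$. The next observation is familiar from multi-point Kac–Rice computations, for example in [11].

**Lemma 3.2.** *Let $V$ be the orthogonal complement of the span of the vectors $t_j-t_1$. Then each $M_j$ acts on $V$ as multiplication by a scalar $\tau_j$.*

*Proof.* Take $t_1=0$. By uniqueness, $h_T$ is invariant under all orthogonal maps that fix $V^\perp$ pointwise. Hence $M_j$ commutes with all of them. ∎

### 3.2 Two Points on a Coordinate Axis

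Let $\lambda=-\varphi''(0)>0$. For $r>0$, put
$$A=-\frac{\varphi'(r)}{\lambda r},\qquad B=(rA)'=-\frac{\varphi''(r)}{\lambda},\qquad C=-rB'=\frac{r\varphi'''(r)}{\lambda}.$$
Here $B$ is the correlation of $\partial_1X(0)$ and $\partial_1X(re_1)$, so admissibility gives $B<1$. Regression formulas related to the next lemma appear in [4, Lemma 4.1] and [10, Appendix B].

**Lemma 3.3.** *Let $T=(0,re_1)$ be admissible. Then $M_1=M_2=\operatorname{diag}(\sigma,\tau,\dots,\tau)$, where, for some $g_0\in(0,2R(0)]$,*
$$\sigma=-\frac\lambda{g_0}\,\frac{1-B^2-AC}{1-B},\qquad\tau=-\frac\lambda{g_0}\Big(1+\frac{A(1-A)}{1-B}\Big),\qquad\beta_1=-\frac{rA}{g_0(1-B)}\,e_1.$$

*Proof.* Put $\theta=rA/(1-B)$ and
$$g(t)=R(t)+R(t-re_1)+\theta\big(\partial_1R(t)-\partial_1R(t-re_1)\big).$$
Then $g(re_1-t)=g(t)$ and $\partial_1g(0)=\lambda rA-\theta\lambda(1-B)=0$. The other first derivatives vanish on the axis. By (4), $g_0:=g(0)=\frac12\|g\|^2_{\mathcal H}>0$. Also $g_0=R(0)+\varphi(r)-\lambda r^2A^2/(1-B)\le2R(0)$. The function $g/g_0$ satisfies (2) and (3), so it equals $h_T$. Finally,
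$$\partial_1^2g(0)=-\lambda(1+B)+\theta\lambda C/r,\qquad\partial_2^2g(0)=-\lambda(1+A)-\theta\lambda A',$$
and $rA'=B-A$. ∎

Let $\Omega_D(x)=\Gamma(D/2)(2/x)^{D/2-1}J_{D/2-1}(x)$, so that $\Omega_D'(x)=-x\Omega_{D+2}(x)/D$. Define
$$a_D=\Omega_{D+2},\qquad b_D=(xa_D)',\qquad c_D=-xb_D'.$$
For $2\le D\le N$, the restriction of $R$ to $\mathbb R^D$ is positive definite. By Schoenberg's theorem [12], $\varphi(r)=\int\Omega_D(rs)\,d\mu_D(s)$ for a finite measure $\mu_D$ on $[0,\infty)$. Its fourth moment is finite because $X$ is $C^2$. Differentiating under the integral gives
$$(A,B,C)=\int(a_D,b_D,c_D)\,d\nu.\tag{5}$$
Here $\nu$ is the image of $s^2d\mu_D(s)/(D\lambda)$ under $s\mapsto rs$, which is a probability measure on $(0,\infty)$.

## 4 Two Critical Points

### 4.1 Main Result 1

**Theorem 4.1.** *Let $T$ consist of two points.*

*(i) For every field $X$ there are $K_1,K_2>0$ such that, for all admissible $T$ and all $u>0$,*
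$$P_u\big(\min_j\operatorname{ind}H_j\le N-2\big)\le K_1\exp(-K_2u^2).$$

*(ii) If $N\ge5$ and $(X,T)$ is admissible, then both points are local maxima with $P_u$-probability tending to one as $u\to\infty$.*

*(iii) If $N\in\{2,3,4\}$, there is an admissible $(X,T)$ for which both points have index $N-1$ with $P_u$-probability tending to one. The function $\varphi$ can be chosen analytic, positive and strictly decreasing on $[0,\infty)$.*

Part (i) removes (1), the perturbation condition and the bound on the distance from [10, Theorem 5.2(ii)]. In (ii) the distance is fixed while $u\to\infty$. Corollary 5.6 of [10] takes the limits in the other order, and obtains the proportion $1/2$ of local maxima.

### 4.2 Preparatory result for the proof of Theorem 4.1

**Lemma 4.2.** *For an admissible pair at distance $r$:*

*(i) $1+A(1-A)/(1-B)\ge1/4$;*

*(ii) if $N\ge5$, then $B^2+AC<1$, that is, $\varphi''(r)^2-\varphi'(r)\varphi'''(r)<\varphi''(0)^2$.*

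*Moreover:*

*(iii) $2b_4(x_0)+c_4(x_0)>2$ at $x_0=9.5$.*

*Proof.* See Appendix A. ∎

### 4.3 Proof of Theorem 4.1

By Lemmas 3.3 and 4.2(i), $\tau\le-\lambda/(8R(0))$ at every distance. Hence $H_j$ is negative definite on $e_1^\perp$ whenever $\|H_j-uM_j\|<u\lambda/(8R(0))$. Lemma 3.1(ii) gives (i). If $N\ge5$, then also $\sigma<0$ by Lemma 4.2(ii), which gives (ii).

For (iii), let $0<p\le1/4$ and $0<\varepsilon\le1$, and take
$$\varphi(r)=e^{-\varepsilon r^2/2}\Big(\frac{1-p}\varepsilon+\frac{4p}{x_0^2}\,\Omega_4(x_0r)\Big).$$
For $N\le4$ this is a positive covariance on $\mathbb R^N$ with a spectral density. We have
$$-\frac{\varphi'(r)}r=e^{-\varepsilon r^2/2}\Big(1-p+p\,a_4(x_0r)+\frac{4p\varepsilon}{x_0^2}\,\Omega_4(x_0r)\Big)>0.$$
At $r=1$, as $\varepsilon\to0$, the triple $(A,B,C)$ tends to $(1-p)(1,1,0)+p(a_4,b_4,c_4)(x_0)$. For this limit,
$$B^2+AC=1+p\big(2b_4(x_0)+c_4(x_0)-2\big)+O(p^2).$$
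Choose $p$ small and then $\varepsilon$ small. Lemma 4.2(iii) gives $B^2+AC>1$, so $\sigma>0>\tau$. Lemma 3.1(ii) completes the proof. ∎

## 5 The Number of Points Needed to Force an Index

### 5.1 Main Result 2

**Theorem 5.1.** *For $N\ge2$ and $0\le k\le N$,*
$$n(N,k)=\begin{cases}1,&k=N,\\2,&k=N-1\text{ and }N\le4,\\\max\{3,\ 1+\min(k,N-k)\},&\text{otherwise.}\end{cases}$$
*In the third case the minimum is attained by a Gaussian mixture. In particular, in every dimension a local minimum is forced by three suitable collinear points and a mixture with two terms.*

### 5.2 Preparatory results for the proof of Theorem 5.1

We add one point at a time. The new point is placed very close to $t_1$, and the covariance receives a small term on the same scale. In the limit, this term leaves the values and gradients of $h_T$ unchanged but alters its Hessian.

For $v\ne0$, let $\Gamma_v=-\nabla^2G(v)=G(v)(I-vv^T)$. The matrix $I-\Gamma_v$ is positive definite. The derivative of $\nabla^2G$ at $v$ in the direction $y$ is
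$$\mathcal D_v[y]=G(v)\big((v\cdot y)(I-vv^T)+vy^T+yv^T\big).$$

**Lemma 5.2.** *Let $R$ be a Gaussian mixture and $T=(t_1,\dots,t_n)$ with $t_1=0$. Write $M=M_1$ and $\beta=\beta_1$. For $v\ne0$ and $w>0$, put*
$$R_\ell(t)=R(t)+w\ell^3G(t/\ell),\qquad T_\ell=(t_1,\dots,t_n,\ell v),\qquad z=(I-\Gamma_v)^{-1}Mv.$$
*As $\ell\to0$, the quantities associated with $(R_\ell,T_\ell)$ satisfy, locally uniformly in $w\in(0,\infty)$,*
$$\beta_1^\ell\to\tfrac12(\beta+z/w),\qquad M_1^\ell\to M+\tfrac12\mathcal D_v[w\beta-z].$$

*Proof.* We work along an arbitrary sequence $\ell\to0$, along which $w$ may vary and converges to a positive limit. Put $Z=1+\sum_j(\alpha_j^\ell+\|\beta_j^\ell\|)$. Split (2) as $h_{T_\ell}=f_\ell+g_\ell$ according to the two terms of $R_\ell$.

We have $g_\ell=O(\ell^2Z)$ and $\nabla g_\ell=O(\ell Z)$ uniformly. By the rapid decay of $G$, the points $t_2,\dots,t_n$ contribute negligibly to $g_\ell$ near the origin. Therefore
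$$\nabla g_\ell(\ell v)-\nabla g_\ell(0)=w\ell(I-\Gamma_v)(\beta_{n+1}^\ell-\beta_1^\ell)+O(\ell^2Z),$$
$$\nabla^2g_\ell(0)=w\mathcal D_v[\beta_{n+1}^\ell]+O(\ell Z).\tag{6}$$
Both $0$ and $\ell v$ are critical points of $f_\ell+g_\ell$. Taylor's formula for $\nabla f_\ell$ thus gives
$$w(I-\Gamma_v)(\beta_1^\ell-\beta_{n+1}^\ell)=\nabla^2f_\ell(0)\,v+O(\ell Z).\tag{7}$$

We first show that $Z$ is bounded. Otherwise, pass to a subsequence on which $Z\to\infty$ and the coefficients divided by $Z$ converge to $(\bar\alpha_j,\bar\beta_j)$, not all zero. Then $f_\ell/Z$ converges, with all derivatives, to a function $f$ of the form (2) for $(R,T)$. Its coefficients at $t_1$ are $\bar\alpha_1+\bar\alpha_{n+1}$ and $\bar\beta_1+\bar\beta_{n+1}$, and its gradient vanishes on $T$. By (3) and (4),
$$\|f\|_{\mathcal H}^2=\lim Z^{-2}\sum_j\alpha_j^\ell=0.$$
So all coefficients of $f$ vanish. Since $\bar\alpha_j\ge0$, we get $\bar\alpha_1=\bar\alpha_{n+1}=0$. By (7), $\bar\beta_1=\bar\beta_{n+1}$, so these vanish too. This is a contradiction.

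Now let $(\bar\alpha_j,\bar\beta_j)$ be any limit point of the coefficients themselves. The corresponding limit of $f_\ell$ satisfies (2) and (3) for $(R,T)$, so it is $h_T$. Hence $\bar\beta_1+\bar\beta_{n+1}=\beta$, and (7) gives $\bar\beta_1-\bar\beta_{n+1}=z/w$. Together with (6), this proves both limits. ∎

By an **$(n,k)$-model** we mean a Gaussian mixture and $n$ points, with $t_1=0$, such that $M_1$ is non-singular of index $k$ and $\beta_1\ne0$. Such a model forces $k$.

**Lemma 5.3.** *Let $M=M_1$ and $\beta=\beta_1$ come from a model with $n$ points. For a unit vector $\xi$ with $\xi\cdot\beta\ne0$, and for $r>0$ and $s\in\mathbb R$, put*
$$S=M-E_r+s\Big(I-r^2\xi\xi^T+\frac{\xi\beta^T+\beta\xi^T}{\xi\cdot\beta}\Big),\qquad E_r=\tfrac r2\,\mathcal D_{r\xi}\big[(I-\Gamma_{r\xi})^{-1}M\xi\big].\tag{8}$$

*(i) If $S$ is non-singular of index $k$, then an $(n+1,k)$-model exists.*

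*(ii) As $r\to\infty$, $E_r\to0$.*

*(iii) As $r\to0$, $M-E_r\to\Pi M\Pi-\frac13(\xi^TM\xi)\Pi$, where $\Pi=I-\xi\xi^T$.*

*Proof.* For (i), a small change in $s$ does not affect the hypothesis, so assume $s\ne0$. Choose $v=\pm r\xi$ and $w>0$ with $\frac12wG(v)\,v\cdot\beta=s$. The matrix $\mathcal D_v[z]$ is even in $v$, so the limit of $M_1^\ell$ in Lemma 5.2 is $S$. The limit of $\beta_1^\ell$ vanishes for at most one value of $w$, which another small change in $s$ avoids. Now take $\ell$ small.

Part (ii) follows from the decay of $G$. For (iii), note that $I-\Gamma_{r\xi}=\frac12r^2(I+2\xi\xi^T)+O(r^4)$. Hence
$$E_r\to E_0=(\xi\cdot y)I+\xi y^T+y\xi^T,\qquad y=M\xi-\tfrac23(\xi^TM\xi)\xi.$$
This matrix satisfies $E_0\xi=M\xi$ and $\Pi E_0\Pi=\frac13(\xi^TM\xi)\Pi$. ∎

**Lemma 5.4.** *There are $(2,N)$-models on the first coordinate axis in which $\beta_1$ is parallel to $e_1$ and $M_1$ is a positive multiple of $-I+\eta e_1e_1^T$. The number $\eta$ can be chosen*

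*(a) in $(0,1)$ and arbitrarily close to $1$, with $R=G$; or*

*(b) negative.*

*Proof.* For a Gaussian mixture, $0<A<1$. So Lemma 3.3 gives $\tau<0$, $\beta_1\ne0$ and the stated form, with
$$1-\eta=\frac{1-B^2-AC}{1-B+A(1-A)}.$$
For $R=G$ and $y=r^2/2$, we have $(A,B,C)=e^{-y}(1,\,1-2y,\,6y-4y^2)$. The numerator equals $1-(1+2y)e^{-2y}>0$. As $y\to0$, it is asymptotic to $2y^2$ and the denominator is asymptotic to $4y$. This proves (a).

For (b), we need $B(1-B)-A(1-A)-AC>0$. Take $R(t)=(1-p)\varepsilon^{-1}G(\sqrt\varepsilon\,t)+pG(t)$ and $r=2$. As $\varepsilon\to0$,
$$(A,B,C)\to(1-p)(1,1,0)+pe^{-2}(1,-3,-4).$$
At this limit the required expression equals $8e^{-2}p+O(p^2)$. Choose $p$ small and then $\varepsilon$ small. ∎

### 5.3 Proof of Theorem 5.1

*Lower bounds.* For one point, $M_1=-\lambda I/R(0)$, so the forced index is $N$. By Theorem 4.1, two points never force an index $k\le N-2$, and they can force $N-1$ exactly when $N\le4$. This settles the first two cases and gives $n(N,k)\ge3$ in the third.

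Next, suppose that $(X,T)$ forces $k$ and $n-1<\min(k,N-k)$. Let $V$ be as in Lemma 3.2, and put $d=N-\dim V\le n-1$. Then $d<k<N-d$. If $H_1|_V$ is definite, the index of $H_1$ is at most $d$ or at least $N-d$, so it is not $k$. If $\tau_1\ne0$, this happens with probability tending to one, by Lemma 3.1(ii). If $\tau_1=0$, it happens with probability bounded away from zero, by Lemma 3.1(iii). Both are contradictions, so $n(N,k)\ge1+\min(k,N-k)$.

*Models with three points.* We apply Lemma 5.3 to the models of Lemma 5.4. The matrix $S$ is linear in $(M,s)$, so in computing its index we may take $M=-I+\eta e_1e_1^T$.

First use model (a) and $\xi=e_1$. The coefficient of $s$ in (8) is $I+(2-r^2)e_1e_1^T$. For $r=1$ and large $s>0$, the matrix $S$ is positive definite. This is the local minimum in the statement. For $r=2$ and $|s|$ large, $S$ has index $1$ if $s>0$ and index $N-1$ if $s<0$.

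Now let $N\ge3$, $\xi=(e_1+e_2)/\sqrt2$ and $\zeta=(e_1-e_2)/\sqrt2$. The coefficient of $s$ becomes
$$I+(2-r^2)\xi\xi^T+\xi\zeta^T+\zeta\xi^T.$$
Use model (a) with $s=2/3$. Let $r\to0$ and then $\eta\to1$. By Lemma 5.3(iii), in the basis $\xi,\zeta,e_3,\dots,e_N$,
$$S\to\begin{pmatrix}2&2/3\\2/3&1/3\end{pmatrix}\oplus\Big(-\frac16I_{N-2}\Big).$$
The first block is positive definite, so we obtain the index $N-2$.

Use model (b) with $s=1-\eta/4$, and let $r\to\infty$. One eigenvalue of $S$ tends to $-\infty$. The others tend to the eigenvalues of $(M+sI)|_{\xi^\perp}$. These are $\eta/4<0$, once, and $-\eta/4>0$, with multiplicity $N-2$. So we obtain the index $2$.

*Models with more points.* Take an $(n,k)$-model with $0<k<N$. In (8), put $s=-\kappa/r^2$ with $\kappa\in\mathbb R$ fixed, and let $r\to\infty$. Then $S\to M+\kappa\xi\xi^T$, and
$$\det(M+\kappa\xi\xi^T)=\det M\cdot(1+\kappa\,\xi^TM^{-1}\xi).$$
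Since $M$ is indefinite, we can choose $\xi$ with $\xi\cdot\beta\ne0$ and with $\xi^TM^{-1}\xi$ of either sign. Take $\kappa$ of the opposite sign, with $|\kappa|$ large, so that the determinant changes sign. By interlacing, the index becomes $k-1$ if $\kappa>0$ and $k+1$ if $\kappa<0$. Thus $(n+1,k\pm1)$-models exist.

If $d=\min(k,N-k)\ge3$, start from the $(3,2)$-model or the $(3,N-2)$-model and repeat this step $d-2$ times. The result is a $(d+1,k)$-model. ∎

### 5.4 A Corollary of the Construction

The lower bound in Theorem 5.1 concerns probabilities that tend to one. Three points already make all indices below $N$ non-negligible at the same time.

**Corollary 5.5.** *For every $N\ge2$ there are a Gaussian mixture and three collinear points such that $\liminf_{u\to\infty}P_u(\operatorname{ind}H_1=k)>0$ for all $0\le k\le N-1$.*

*Proof.* Use model (a), normalized as above, with $\xi=e_1$ and $r=\sqrt2$. Then (8) becomes
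$$S=\eta e_1e_1^T+(s-s_0)I,\qquad s_0=1-\frac{1-\eta}{1+\exp(1)}>0.$$
Let $s$ range over a short compact interval around $s_0$, and fix $\ell$ small in Lemma 5.2. The first diagonal entry of $M_1^\ell$ is positive throughout, while $\tau_1$ has opposite signs at the two ends. The coefficients (2) solve a quadratic program whose positive definite Gram matrix is continuous in $w$, so $\tau_1$ is continuous in $s$. Hence, for some $s$, $M_1^\ell=\sigma e_1e_1^T$ with $\sigma>0$.

Let $O$ be the set of forms on $e_1^\perp$ that have index $k$ and no eigenvalue in $[-1,1]$. By Lemma 3.1, for large $u$ the event
$$H_1|_{e_1^\perp}\in O,\qquad\|H_1-uM_1^\ell\|\le u^{1/4}$$
has probability bounded away from zero. On this event, the Schur complement of $H_1|_{e_1^\perp}$ is at least $\sigma u-u^{1/4}-u^{1/2}>0$. Hence $\operatorname{ind}H_1=k$. ∎

## 6 Collinear Points as the Diameter Tends to 0

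### 6.1 Main Result 3

In Section 5 the field and the points were chosen together. We now fix the field first and let the points merge. Call a field **smooth** if it has a spectral density with finite moments of all orders.

**Theorem 6.1.** *Let $n\ge2$. For a configuration $T$ of $n$ collinear points, let $V$ be the orthogonal complement of the direction of the line.*

*(i) Suppose that $n\le3$, or that $n\le5$ and $N\ge8$. For every smooth field there are $\delta,K_1,K_2>0$ such that, for all such $T$ of diameter at most $\delta$ and all $u>0$,*
$$P_u\big(H_j|_V\text{ is negative definite for all }j\big)\ge1-K_1\exp(-K_2u^2).$$

*(ii) For all other $(n,N)$, there is a smooth field for which the same conclusion holds with "positive definite" in place of "negative definite".*

On the event in (i), all $n$ points have index at least $N-1$. On the event in (ii), all have index at most $1$, and none is a local maximum.

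### 6.2 Preparatory result for the proof of Theorem 6.1

Let $\mu$ be the spectral measure of a smooth field. Put $m=\lfloor n/2\rfloor$ and $\lambda_{2i}=\int\omega_1^{2i}d\mu$. Let $\psi(x)=1+\sum_{i=1}^m\psi_ix^{2i}$ be the polynomial for which $\psi(\omega_1)$ is orthogonal to $\omega_1^2,\dots,\omega_1^{2m}$ in $L^2(\mu)$. By isotropy, $\int\omega_2^2\omega_1^{2i}d\mu=\lambda_{2i+2}/(2i+1)$. Define
$$\Theta=\int\omega_2^2\,\psi(\omega_1)\,d\mu=\lambda_2+\sum_{i=1}^m\frac{\psi_i\lambda_{2i+2}}{2i+1}.\tag{9}$$

**Lemma 6.2.** *As the diameter of a collinear $T$ tends to zero, all the $\tau_j$ converge to $-K\Theta$, where $K>0$ depends only on the field and on $n$.*

*Proof.* We may take $t_j=s_je_1$ with all $s_j\to0$. Let $\Pi_T$ be the orthogonal projection of $\mathcal H$ onto the functions whose gradient vanishes on $T$.

We use divided differences, a standard device for merging zeros (see [8]). The gradient of $h$ vanishes on $T$ exactly when, for all $l\le N$ and $0\le i\le n-1$, the divided difference of $s\mapsto\partial_lh(se_1)$ at $s_1,\dots,s_{i+1}$ vanishes. By the spectral representation and dominated convergence, these functionals converge in norm to $h\mapsto\partial_1^i\partial_lh(0)/i!$. The limits are linearly independent because $\mu$ has a density. Hence $\Pi_T$ converges in norm to the projection $\Pi_0$ onto their common kernel.

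We claim that $\Pi_0R$ is the non-zero function
$$h_0(t)=\int\psi(\omega_1)\cos(\omega\cdot t)\,d\mu(\omega).$$
Indeed, $h_0$ lies in that kernel, by parity and the definition of $\psi$. Also, $R-h_0$ is a combination of the representers of $h\mapsto\partial_1^{2i}h(0)$, $1\le i\le m$, so it is orthogonal to the kernel.

Applying $\Pi_T$ to (2) gives $h_T=\sum_j\alpha_j\Pi_TR(\cdot-t_j)$. By (3) and (4), $\sum_j\alpha_j=\|h_T\|^2$. Thus $h_T/\|h_T\|^2$ is a convex combination of functions that tend to $h_0$. It follows that $h_T\to h_0/\|h_0\|^2$ in $\mathcal H$, and so $\tau_j=\partial_2^2h_T(t_j)\to-\Theta/\|h_0\|^2$. ∎

### 6.3 Proof of Theorem 6.1

By Lemmas 3.1(ii) and 6.2, it suffices to prove $\Theta>0$ in case (i), and to find a field with $\Theta<0$ in case (ii).

For (i), if $m=1$, then $\psi_1=-\lambda_2/\lambda_4$ and $\Theta=2\lambda_2/3>0$. If $m=2$, the two orthogonality relations give
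$$\psi_2=\frac{\lambda_2\lambda_6-\lambda_4^2}{\lambda_4\lambda_8-\lambda_6^2},\qquad\Theta=\frac23\lambda_2-\frac2{15}\psi_2\lambda_6.$$
By isotropy,
$$\lambda_{2i}=\frac{(2i-1)!!}{N(N+2)\cdots(N+2i-2)}\int\|\omega\|^{2i}d\mu.$$
For $N\ge8$, the Cauchy–Schwarz inequality therefore gives
$$\frac{\lambda_4\lambda_8}{\lambda_6^2}\ge\frac{7(N+4)}{5(N+6)}\ge\frac65.$$
Hence $\psi_2\lambda_6<5\lambda_2$, and $\Theta>0$.

For (ii), let $\sum_{i=1}^m\kappa_i\omega_1^{2i}$ be the projection of $\omega_2^2$ onto the span of $\omega_1^2,\dots,\omega_1^{2m}$ in $L^2(\mu)$. The $\kappa_i$ depend continuously on $\lambda_4,\dots,\lambda_{4m}$ and do not involve $\lambda_2$. The projection of $1$ onto the same span is $1-\psi(\omega_1)$. So (9) becomes
$$\Theta=(1-\kappa_1)\lambda_2-\sum_{i=2}^m\kappa_i\lambda_{2i}.\tag{10}$$

We compute $\kappa_1$ for the uniform probability measure on the unit sphere, whose quantities we mark with $\circ$. As a polynomial in $y=x^2$, $\psi^\circ$ is orthogonal to all polynomials of degree less than $m$ for the weight $y^{1/2}(1-y)^{(N-3)/2}$ on $(0,1)$. It is therefore the Jacobi polynomial [1, Chapter 22]
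$$\psi^\circ(x)={}_2F_1\big(-m,\,m+\tfrac N2;\,\tfrac32;\,x^2\big),\qquad\psi_1^\circ=-\frac{m(2m+N)}3.$$
On the sphere, the conditional mean of $\omega_2^2$ given $\omega_1$ is $(1-\omega_1^2)/(N-1)$. Its projection is $(1-\psi^\circ(\omega_1)-\omega_1^2)/(N-1)$. Reading off the coefficient of $\omega_1^2$,
$$1-\kappa_1^\circ=\frac{3N-m(2m+N)}{3(N-1)}.$$
This is negative when $m=2$ and $N\le7$, and for every $N$ when $m\ge3$. These are exactly the cases in (ii).

Now take the smooth field with
$$\varphi(r)=e^{-\varepsilon r^2/2}\big(L/\varepsilon+\Omega_N(r)\big),\qquad L,\varepsilon>0.$$
As $\varepsilon\to0$, we have $\lambda_2\to L+1/N$ and $\lambda_{2i}\to\lambda_{2i}^\circ$ for $i\ge2$. By (10), $\Theta<0$ if we choose $L$ large and then $\varepsilon$ small. ∎

## Appendix A: Proof of Lemma 4.2

We use the following tabulated facts [1, Chapter 9]: $J_2>0$ on $(0,5]$, and
$$J_0(5)=-0.1775\ldots,\quad J_1(5)=-0.3275\ldots,\quad J_0(9.5)=-0.1939\ldots,\quad J_1(9.5)=0.1612\ldots.$$
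In each part we drop the subscript $D$ from $a_D,b_D,c_D$.

### A.1 Part (i)

Take $D=2$ in (5). Then $a=2J_1/x$ and $b=2J_0-2J_1/x$. Since $(J_0^2+J_1^2)'=-2J_1^2/x\le0$, we have $(J_0^2+J_1^2)^{1/2}<3/8$ for $x\ge5$. Hence $a\ge-3/20$ there. The same bound holds on $(0,5]$, where $a'=-2J_2/x<0$.

Next,
$$5(1-b)-(1-a)=4(1-J_0)+6J_2=4-10J_0+12J_1/x.$$
The middle expression is non-negative for $x\le5$. For $x\ge5$, the last is at least $4-\frac38\sqrt{100+144/25}>0$.

Integrating these bounds gives $-3/20\le A\le1$ and $1-A\le5(1-B)$. Therefore $A(1-A)/(1-B)\ge-3/4$.

### A.2 Part (ii)

Take $D=5$. By (5), $1-B^2-AC=\iint q\,d\nu\,d\nu$, where
$$q(x,y)=1-b(x)b(y)-\tfrac12\big(a(x)c(y)+c(x)a(y)\big).$$
We show that $q(x,y)>0$ for all $x,y>0$. Let $U$ have density $p(s)=\frac{15}2s^2(1-s^2)$ on $(0,1)$. From $\Omega_5(x)=\frac32\int_0^1(1-s^2)\cos(xs)\,ds$ we obtain, with $\operatorname{sinc}x=\sin x/x$,
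$$a(x)=\mathbb E\operatorname{sinc}(xU),\qquad b(x)=\mathbb E\cos(xU),\qquad c(x)=\mathbb E[xU\sin(xU)].\tag{11}$$

**Case 1: $x,y\le2\pi$.** Let $U'$ be an independent copy of $U$, and put $\xi=xU$ and $\zeta=yU'$. Then
$$\begin{aligned}q(x,y)&=\mathbb E\Big[1-\cos\xi\cos\zeta-\tfrac12\Big(\frac\xi\zeta+\frac\zeta\xi\Big)\sin\xi\sin\zeta\Big]\\&=\mathbb E\Big[\frac{(\xi-\zeta)^2}2\Big(\operatorname{sinc}^2\frac{\xi-\zeta}2-\operatorname{sinc}\xi\,\operatorname{sinc}\zeta\Big)\Big].\end{aligned}$$
The inner difference is positive for all $\xi,\zeta\in(0,2\pi)$:

- If both are less than $\pi$, this is the strict log-concavity of sinc on $(-\pi,\pi)$, applied at $\xi$ and $-\zeta$.
- If exactly one is less than $\pi$, the product is non-positive and the square is positive.
- If both are at least $\pi$, the square is at least $4/\pi^2$ and the product is at most $1/\pi^2$.

Since $\xi\ne\zeta$ almost surely, $q(x,y)>0$.

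**Case 2: $\max(x,y)\ge2\pi$.** By symmetry, let $x\ge2\pi$. By (11), $-1/\pi\le a\le1$ and $|b|\le1$ everywhere. Integration by parts gives $c(y)=\int_0^1(sp(s))'\cos(ys)\,ds$. The function $sp(s)$ is unimodal and vanishes at $0$ and $1$, so everywhere
$$|c|\le2\max_s sp(s)=6(3/5)^{3/2}<3.$$
We claim that, for $x\ge2\pi$,
$$|a(x)|\le\tfrac1{15},\qquad|b(x)|\le\tfrac25,\qquad c(x)+2|b(x)|\le\tfrac53.\tag{12}$$
Granting this, $1-q(x,y)\le|b(x)|+\frac1{10}+\frac12c(x)a(y)$. If $c(x)\ge0$, this is at most $\frac56+\frac1{10}<1$. If $c(x)<0$, it is at most $\frac25+\frac1{10}+\frac3{2\pi}<1$.

To prove (12), put $z=x^{-2}<1/39$. The closed form of $a=\Omega_7$ and its derivatives give
$$\begin{aligned}a&=15x^{-3}\big((3z-1)\sin x-3x^{-1}\cos x\big),\\b&=15z\big(x^{-1}(5-12z)\sin x-(1-12z)\cos x\big),\\c+2b&=-15x^{-1}(1-37z+84z^2)\sin x-15z(9-84z)\cos x,\\c-2b&=-15x^{-1}(1-17z+36z^2)\sin x-15z(5-36z)\cos x.\end{aligned}$$
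By the Cauchy–Schwarz inequality,
$$a^2\le225z^3(1+3z+9z^2)<\tfrac1{225},\qquad b^2\le225z^2(1+z+24z^2+144z^3)<\tfrac4{25}.$$
In the same way,
$$\begin{aligned}(c+2b)^2&\le225z(1+7z+25z^2+840z^3+7056z^4),\\(c-2b)^2&\le225z(1-9z+z^2+72z^3+1296z^4).\end{aligned}$$
For $x\ge3\pi$ we have $z<1/88.8$, and both bounds are at most $225z(1+8z)<2.77<25/9$.

On $[2\pi,3\pi]$ we have $\sin x\ge0$, and the four polynomials in $z$ appearing in the formulas for $c\pm2b$ are positive. Hence
$$c\pm2b\le135\max(-\cos x,0)/x^2.$$
The right side vanishes on $[2\pi,5\pi/2]$. It increases on $[5\pi/2,9]$, because $x\sin x+2\cos x\ge7\sin9-2>0$ there. On $[9,3\pi]$ it is at most $135/81=5/3$. This proves (12).

### A.3 Part (iii)

For $D=4$,
$$a=8J_2/x^2,\qquad b=8J_2/x^2-8J_3/x,\qquad c=8J_2-24J_3/x.$$
The recurrence $J_{i+1}=2iJ_i/x-J_{i-1}$ gives $J_2(9.5)>0.227$ and $J_3(9.5)<-0.065$. Therefore, at $x=9.5$,
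$$2b+c=8(1+2x^{-2})J_2-40J_3/x>1.816+0.273>2.\qquad∎$$
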